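\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\R{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\LARGE \bf A Short Proof of Convergence for RLC Circuits with
Memristors under the Brayton--Moser Norm Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper considers circuits of linear resistors, inductors, capacitors and
memristors that have a complete set of variables in the flux-charge domain.
Di Marco, Forti, Pancioni, Innocenti and Tesi proved that, when the memristors
are flux-controlled, all solutions converge to the set of equilibrium points
provided the memristors dominate the active resistors at large flux, the
resistance matrix seen by the inductors is positive definite, and a norm $\nu$
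comparing inductances with capacitances is less than one. Their proof invokes a
theorem of Brayton and Moser. Here a self-contained proof of about half a page
is given. After one affine substitution, the decrease of the Brayton--Moser
Lyapunov function is the identity for a difference of two squares, and no cross
term is left to estimate. The same proof treats two subclasses of circuits at
once under a weaker growth condition. It extends to $\nu=1$, and an example
shows that no larger bound on $\nu$ is sufficient.
\end{abstract}

\section{Introduction}
\label{sect:intro}

Convergence towards equilibrium points (EPs) is the property that allows a
nonlinear circuit with several stable EPs to work as a content addressable
memory. For circuits containing the memristor of Chua \cite{Chua}, it is
conveniently studied in the flux-charge domain (FCD), where a memristor behaves
as a nonlinear resistor does in the voltage-current domain (VCD) \cite{CF}.
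In this way convergence was obtained in \cite{robust} for a class of circuits
without inductors. When capacitors and inductors are both present, oscillations
may occur and further conditions are needed.

Conditions of this kind were found by Di Marco, Forti, Pancioni, Innocenti and
Tesi \cite{DM}, for the class termed RLCM, via the mixed potential constructed
in \cite{DMmixed}. Their main result \cite[Th.~3]{DM}, recalled below as
Corollary~\ref{cor:a}, concerns circuits where each capacitor has in parallel a
flux-controlled memristor and no other memristor is present. It guarantees
boundedness and convergence of all solutions under a growth condition on the
memristors, positive definiteness of a resistance matrix, and a norm condition
$\nu<1$. A variant \cite[Th.~5]{DM} allows for capacitors without a memristor.

Both results are proved in \cite{DM} by checking the hypotheses of a theorem of
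Brayton and Moser \cite[Th.~3]{BM1}. That theorem in turn rests on a general
method for transforming the mixed potential into a Lyapunov function. The method
was later developed by Chua and Wang \cite{CW} and applied, for instance, to
microgrids \cite{Belk}. Related Lyapunov functions are used for gradient
descent-ascent flows, which obey equations of the same form. In that more
general setting, cross terms are absorbed via Young's inequality, at the price
of a condition that does not reach the whole range $\nu<1$
\cite[Prop.~4.1]{LKK}.

The contributions of this paper are the following.

(a) We give a short direct proof of one statement, Theorem~\ref{th:main}, that
contains Theorems~3, 4 and~5 of \cite{DM}. Beyond the state equations, the proof
uses only the textbook properties of limit sets.

(b) Under the other hypotheses of Theorem~\ref{th:main}, we show that
convergence persists at $\nu=1$. For each $\nu>1$ we give a circuit where it
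fails.

(c) For circuits that also have charge-controlled memristors, we replace the
nonsmooth proof of the boundedness criterion \cite[Prop.~1]{DM} with one
differentiation of a quadratic form. For completeness we also prove the
corresponding convergence criterion \cite[Th.~6]{DM}. For this last result the
argument is that of Brayton and Moser and no simplification is claimed.

The Lyapunov function in (a) is also due to Brayton and Moser, and the
substitution we use is the familiar deviation from the quasi-steady state of
singular perturbation theory \cite{KKO}. The simplification comes from computing
the derivative of the former in the coordinates given by the latter, where the
coupling terms cancel exactly.

Section~\ref{sect:class} describes the circuits and Sect.~\ref{sect:SE} their
state equations (SEs). The convergence results are proved in
Sect.~\ref{sect:conv} and compared with earlier work in Sect.~\ref{sect:disc}.
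Section~\ref{sect:ex} contains the example and Sect.~\ref{sect:concl} the
conclusions.

\section{Class RLCM of Memristor Circuits}
\label{sect:class}

An RLCM circuit has $n_C$ capacitors and $n_L$ inductors, whose positive values
form the diagonal matrices $C$ and $L$, and linear resistors that may be passive
(positive) or active (negative). It also has $n_\Phi$ flux-controlled memristors
$Q_{Mj}=\hat Q_{Mj}(\Phi_{Mj})$ and $n_Q$ charge-controlled memristors
$\Phi_{Mk}=\hat\Phi_{Mk}(Q_{Mk})$. The standing hypotheses of \cite{DM} are
enforced throughout.

\begin{assumption}
\label{assu:mem}
The characteristics $\hat Q_{Mj}$, $\hat\Phi_{Mk}$ are $C^1$, non-decreasing and
zero at the origin. There are positive constants $G_{mj}$, $R_{mk}$, $\sigma$
such that
\begin{equation}\label{growth}
\hat Q_{Mj}(s)/s\ge G_{mj},\qquad \hat\Phi_{Mk}(s)/s\ge R_{mk},
\qquad |s|>\sigma .
\end{equation}
\end{assumption}

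\begin{assumption}
\label{assu:top}
The $j$-th flux-controlled memristor is in parallel to the $j$-th capacitor, and
the $k$-th charge-controlled memristor is in series with the $k$-th inductor.
Each such pair counts as one branch. Some tree contains all capacitor branches
and no inductor branch, and the fundamental loop of each co-tree resistor is
closed by capacitor branches only.
\end{assumption}

Let $A_{CL}$, $A_{CR}$ and $A_{RL}$ be the blocks of the fundamental cut-set
matrix that link, respectively, capacitors to inductors, capacitors to co-tree
resistors, and tree resistors to inductors. If the diagonal matrices
$R_{\mathcal T}$ and $R_{\mathcal L}$ collect the tree and co-tree resistances,
we let
\begin{equation}\label{GBR}
G=A_{CR}R_{\mathcal L}^{-1}A_{CR}^\top,\qquad B=A_{CL},\qquad
R=A_{RL}^\top R_{\mathcal T}A_{RL}.
\end{equation}
These are the matrices $H_{\alpha\alpha}$, $H_{\alpha\beta}$, $H_{\beta\beta}$
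of \cite{DM}. Note that $G$ and $R$ are symmetric. We also let
\begin{align*}
D_\Phi&=\mathrm{diag}(G_{m1},\dots,G_{mn_\Phi},0,\dots,0)\in\R^{n_C\times n_C},\\
D_Q&=\mathrm{diag}(R_{m1},\dots,R_{mn_Q},0,\dots,0)\in\R^{n_L\times n_L}.
\end{align*}
For a symmetric matrix $M$, we denote by $\mu(M)$ its least eigenvalue and we
write $M\succ0$ (resp., $M\succeq0$) if it is positive definite (resp.,
semidefinite).

\section{SEs and Limit Sets}
\label{sect:SE}

\subsection{SEs in the FCD and in the VCD}

Let $v$ and $i$ be the vectors of capacitor voltages and inductor currents. Let
$x_0\in\R^{n_C}$ and $y_0\in\R^{n_L}$ be the vectors of initial memristor fluxes
$\Phi_{Mj}(0)$ and charges $Q_{Mk}(0)$, padded with zeros, and put
$x=x_0+\int_0^t v\,d\tau$, $y=y_0+\int_0^t i\,d\tau$. These are translates of the
variables $\varphi_C$, $q_L$ of \cite{DM}. In terms of them, the SEs in the FCD
studied in \cite{DM,DMmixed} read
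\begin{align}
C\dot x&=-Gx-By-f(x)+a, \label{SEx}\\
L\dot y&=B^\top x-Ry-g(y)+b. \label{SEy}
\end{align}
Here $f(x)$ has components $\hat Q_{Mj}(x_j)$ and $g(y)$ has components
$\hat\Phi_{Mk}(y_k)$, again padded with zeros, while
\begin{align*}
a&=Cv(0)+Gx_0+By_0+f(x_0),\\
b&=Li(0)-B^\top x_0+Ry_0+g(y_0).
\end{align*}
All results below hold for arbitrary constant vectors $a,b$ and arbitrary
initial values of $x,y$. We denote by $E$ the set of EPs of
(\ref{SEx})--(\ref{SEy}).

The SEs in the VCD have state $(v,i,\Phi_M,Q_M)$, where $\Phi_{Mj}=x_j$ and
$Q_{Mk}=y_k$. They consist of
\begin{equation}\label{VCD}
C\dot v=-(G+f'(x))v-Bi,\qquad L\dot i=B^\top v-(R+g'(y))i
\end{equation}
together with $\dot\Phi_{Mj}=v_j$ and $\dot Q_{Mk}=i_k$. Integrating
(\ref{VCD}) shows that any solution in the VCD comes from a solution of
(\ref{SEx})--(\ref{SEy}), with $(v,i)=(\dot x,\dot y)$. Any point with $v=0$ and
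$i=0$ is an EP in the VCD.

\subsection{Limit Sets}
\label{sect:limit}

We use the invariance principle in the following standard form
\cite{LaSalle,Hale}. A solution of a $C^1$ autonomous system in $\R^n$ that is
bounded in forward time exists for all $t\ge0$ and approaches its $\omega$-limit
set $\Omega$, which is nonempty, compact, connected and invariant. If a $C^1$
function $V$ is non-increasing along the solution, then $V$ is constant on
$\Omega$, hence $\dot V=0$ on $\Omega$.

We call a solution of (\ref{SEx})--(\ref{SEy}) \emph{convergent} if it is
bounded and $\Omega\subseteq E$. Such a solution tends to $E$, and since
$\Omega$ is connected it tends to a single EP when the EPs are isolated.
Moreover, $(v,i)=(\dot x,\dot y)\to0$ by continuity of the vector field.
Therefore the corresponding solution in the VCD is bounded and tends to the set
of EPs in the VCD, and it tends to a single point when the points of $E$ are
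isolated.

\section{Convergence Results}
\label{sect:conv}

\subsection{Main Result}

\begin{theorem}
\label{th:main}
Consider an RLCM circuit that satisfies Assumptions~\ref{assu:mem},
\ref{assu:top} and has no charge-controlled memristor. Suppose that:

1) $R\succ0$;

2) $G+BR^{-1}B^\top+D_\Phi\succ0$;

3) $\nu\doteq\|L^{1/2}R^{-1}B^\top C^{-1/2}\|_2<1$.

\noindent Then any solution of (\ref{SEx})--(\ref{SEy}) is bounded and
convergent.
\end{theorem}

\emph{Proof.} Let $K=R^{-1}B^\top$ and replace $y$ with the variable
\[
e=y-Kx-R^{-1}b .
\]
Since $g=0$, the SEs become $C\dot x=-\nabla F(x)-Be$ and $L\dot y=-Re$, where
\[
F(x)=\frac12x^\top(G+BR^{-1}B^\top)x-(a-BR^{-1}b)^\top x
+\sum_{j=1}^{n_\Phi}\int_0^{x_j}\hat Q_{Mj}(s)\,ds .
\]
As $B=K^\top R$ and $\dot y=K\dot x+\dot e$, they can be written as
\begin{equation}\label{key}
\nabla F(x)=-C\dot x+K^\top L(K\dot x+\dot e),\qquad Re=-L(K\dot x+\dot e).
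\end{equation}
Multiply the first equation by $\dot x^\top$ and the second by $\dot e^\top$,
and add. For $V=F(x)+\frac12e^\top Re$ we obtain
\begin{align}
\dot V&=-\dot x^\top C\dot x+(K\dot x-\dot e)^\top L(K\dot x+\dot e)\nonumber\\
&=-\dot x^\top(C-K^\top LK)\dot x-\dot e^\top L\dot e . \label{Vdot}
\end{align}
By the definition of $\nu$ we have $C-K^\top LK\succeq(1-\nu^2)C$. Thus, by 3),
$\dot V\le0$ with equality only at the EPs.

By (\ref{growth}), the function $\int_0^s\hat Q_{Mj}-\frac12G_{mj}s^2$ is
non-decreasing for $s>\sigma$ and non-increasing for $s<-\sigma$, so it is
bounded below. Hence, for some constant $c$,
\[
V\ge\frac12x^\top(G+BR^{-1}B^\top+D_\Phi)x+\frac12e^\top Re-c\,(1+\|x\|).
\]
By 1) and 2), the sublevel sets of $V$ are bounded. Therefore any solution is
bounded, and $\Omega\subseteq\{\dot V=0\}=E$. \qed

\subsection{Subclasses RLCM$a$ and RLCM$b$}

In both subclasses there is no charge-controlled memristor. We have $n_\Phi=n_C$
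in RLCM$a$ and $n_\Phi<n_C$ in RLCM$b$. In view of Sect.~\ref{sect:limit}, the
next result is the main theorem of \cite{DM} together with its counterpart in
the VCD.

\begin{corollary}[{\cite[Ths.~3, 4]{DM}}]
\label{cor:a}
Consider a circuit in RLCM$a$ such that $\min_jG_{mj}>|\mu(G)|$, $R\succ0$ and
$\nu<1$. Then any solution is bounded and convergent.
\end{corollary}

\emph{Proof.} Condition 2) holds, since $G+D_\Phi\succ0$ and
$BR^{-1}B^\top\succeq0$. \qed

In the next statement, as in the proof given in \cite{DM}, each active resistor
is paired with its own memristor. Active resistors across the same memristor are
to be merged into one.

\begin{corollary}[{\cite[Th.~5]{DM}}]
\label{cor:b}
Consider a circuit in RLCM$b$ such that $(A_{CL},A_{CR})$ has rank $n_C$,
$R\succ0$ and $\nu<1$. Suppose that each active resistor, of resistance $r<0$,
is in parallel to a flux-controlled memristor $j$ with $G_{mj}>1/|r|$. Then any
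solution is bounded and convergent.
\end{corollary}

\emph{Proof.} Let $r_p$ be the co-tree resistances and $c_p$ the corresponding
columns of $A_{CR}$. An active resistor across memristor $j$ belongs to the
co-tree and has $c_p^\top u=\pm u_j$. Let $\kappa_j=1/|r_p|$ if there is such a
resistor and $\kappa_j=0$ otherwise. The quadratic form in Condition 2) is
\[
\sum_{p:\,r_p>0}\frac{(c_p^\top u)^2}{r_p}
+\sum_{j=1}^{n_\Phi}(G_{mj}-\kappa_j)u_j^2
+(A_{CL}^\top u)^\top R^{-1}(A_{CL}^\top u).
\]
All terms are non-negative. If they all vanish, then $A_{CR}^\top u=0$ and
$A_{CL}^\top u=0$, hence $u=0$ by the rank hypothesis. \qed

\subsection{The Critical Case}

Identity (\ref{Vdot}) also settles the boundary of the norm condition, which is
excluded in \cite[Th.~3]{BM1} and in \cite{DM}.

\begin{prop}
\label{prop:crit}
Theorem~\ref{th:main} and Corollaries~\ref{cor:a}, \ref{cor:b} remain true when
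$\nu=1$.
\end{prop}

\emph{Proof.} We still have $C-K^\top LK\succeq0$, so $\dot V\le0$ and solutions
are bounded. Along any solution lying in $\Omega$, (\ref{Vdot}) gives $\dot e=0$
and $C\dot x=K^\top LK\dot x$. Then $\dot y=-L^{-1}Re$ is constant, and it is
zero because $\Omega$ is bounded. Hence $K\dot x=\dot y-\dot e=0$, and so
$C\dot x=0$. Thus $\Omega\subseteq E$. \qed

\subsection{Circuits with Charge-Controlled Memristors}

The next two results hold for any RLCM circuit satisfying
Assumptions~\ref{assu:mem}, \ref{assu:top}. In \cite{DM} they are given for the
subclass RLCM$c$, where $n_\Phi=n_C$ and $n_Q=n_L$.

\begin{prop}
\label{prop:bound}
If $G+D_\Phi\succ0$ and $R+D_Q\succ0$, then any solution of
(\ref{SEx})--(\ref{SEy}) is bounded.
\end{prop}

\emph{Proof.} Let $W=\frac12(x^\top Cx+y^\top Ly)$. The terms containing $B$
cancel in $\dot W$. Hence, by (\ref{growth}), there is a constant $c$ such that
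\[
\dot W\le-x^\top(G+D_\Phi)x-y^\top(R+D_Q)y+a^\top x+b^\top y+c .
\]
The right-hand side is negative whenever $W$ is large. \qed

This contains \cite[Prop.~1]{DM}, which assumes, for RLCM$c$, that
$\min_jG_{mj}>\|(G,B)\|_\infty$ and $\min_kR_{mk}>\|(-B^\top,R)\|_\infty$.
Indeed, $|\mu(G)|\le\|G\|_\infty\le\|(G,B)\|_\infty$, and likewise for $R$.

Now let $\rho$ and $\gamma$ be the diagonal matrices with entries
$\inf\hat Q_{Mj}'$ and $\inf\hat\Phi_{Mk}'$, respectively, padded with zeros,
and let
\[
\mu_1=\mu\big(L^{-1/2}(R+\gamma)L^{-1/2}\big),\qquad
\mu_2=\mu\big(C^{-1/2}(G+\rho)C^{-1/2}\big).
\]
In the printed formulas of \cite{DM} the symbols $\rho$ and $\gamma$ are
interchanged. The sizes of the matrices and the proof given there require the
pairing used here.

\begin{theorem}[{\cite[Th.~6]{DM}, after \cite[Th.~5]{BM1}}]
\label{th:c}
If $\mu_1+\mu_2>0$, then any bounded solution of (\ref{SEx})--(\ref{SEy}) is
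convergent.
\end{theorem}

\emph{Proof.} The SEs are $Cv=-\nabla_xP$ and $Li=\nabla_yP$, where
$(v,i)=(\dot x,\dot y)$ and $P$ is the mixed potential
\begin{align}
P={}&\frac12x^\top Gx+x^\top By-\frac12y^\top Ry-a^\top x+b^\top y\nonumber\\
&+\sum_{j=1}^{n_\Phi}\int_0^{x_j}\hat Q_{Mj}(s)\,ds
-\sum_{k=1}^{n_Q}\int_0^{y_k}\hat\Phi_{Mk}(s)\,ds . \label{P}
\end{align}
Hence $\dot P=-v^\top Cv+i^\top Li$. The stored energy
$T=\frac12(v^\top Cv+i^\top Li)$ is a $C^1$ function of $(x,y)$, and (\ref{VCD})
gives $\dot T\le-\mu_2v^\top Cv-\mu_1i^\top Li$. Therefore
\[
\frac{d}{dt}\Big(T+\frac{\mu_1-\mu_2}{2}\,P\Big)\le-(\mu_1+\mu_2)\,T,
\]
so that $\Omega\subseteq\{T=0\}=E$. \qed

\section{Discussion}
\label{sect:disc}

\begin{remark}[What is taken from Brayton and Moser]
When $g=0$, completing the square in (\ref{P}) gives
$P=F-\frac12e^\top Re$ up to a constant. Thus $V$ is, up to a constant, the
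function $P^*=P+e^\top Re$ of \cite[Th.~3]{BM1}. The splitting of $P^*$ into a
function of $x$ and a quadratic form is also used by Brayton and Moser, to study
its growth.
\end{remark}

\begin{remark}[Comparison with the existing proof]
The proof formed by \cite{BM1} and \cite{DM} has four parts. The SEs are
transformed into $-J^*\dot z=\nabla P^*$, with $z=(x,y)$ and
\[
J^*=\begin{pmatrix}C&-2K^\top L\\0&L\end{pmatrix}.
\]
The cross term in $\dot z^\top J^*\dot z$ is controlled via the norm condition.
Radial unboundedness of $P^*$ is reduced to a growth criterion on the capacitor
part of $P$. Lastly, that criterion is verified, by a case analysis of the
memristor integrals for RLCM$a$ and by an appeal to \cite[Sect.~19]{BM2} for
RLCM$b$.

Here the first two parts are replaced by (\ref{key})--(\ref{Vdot}). The reason
why nothing has to be estimated is that (\ref{key}) reads
\[
\begin{pmatrix}C-K^\top LK&-K^\top L\\ LK&L\end{pmatrix}
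\begin{pmatrix}\dot x\\ \dot e\end{pmatrix}=-\nabla V(x,e),
\]
where the off-diagonal blocks form a skew-symmetric matrix. The last two parts
are replaced by one quadratic lower bound, common to both subclasses. The mixed
potential itself is not needed, and neither is the monotonicity of the
characteristics.
\end{remark}

\begin{remark}[Meaning of the norm condition]
The linear network connected to the capacitors has admittance
\[
G+B(R+sL)^{-1}B^\top=G+BR^{-1}B^\top-s\,K^\top LK+O(s^2).
\]
At low frequency the inductors therefore act as a negative capacitance
$-K^\top LK$, and $\nu<1$ says exactly that the net capacitance $C-K^\top LK$ in
(\ref{Vdot}) is positive definite. Without inductors, (\ref{Vdot}) reduces to
$\dot F=-\dot x^\top C\dot x$, and we recover the convergence of bounded
solutions in \cite[Th.~1]{DM}.
\end{remark}

\section{Example}
\label{sect:ex}

We show that $\nu\le1$ cannot be relaxed, by means of an oscillator of the
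classical Bonhoeffer--van der Pol type \cite{FH}. Fix any $\nu>1$. Connect in
parallel a unit capacitor, a memristor with $\hat Q_M(s)=s^3$, a resistor of
resistance $-\nu$, and the series connection of a unit resistor and an inductor
$L=\nu^2$. This circuit is in RLCM$a$, with $G=-1/\nu$ and, for a suitable
orientation, $B=R=1$. We can take $G_{m1}=1>|G|$. Thus all hypotheses of
Corollary~\ref{cor:a} hold except the norm condition, the norm being equal to
$\nu$.

For $a=b=0$ the SEs are
\[
\dot x=x/\nu-y-x^3,\qquad \nu^2\dot y=x-y .
\]
At an EP we have $y=x$ and $(1-1/\nu)x+x^3=0$, so $E=\{0\}$. The Jacobian at the
origin has trace $\nu^{-1}-\nu^{-2}>0$ and determinant $\nu^{-2}-\nu^{-3}>0$.
Hence the origin is repelling, and no other solution tends to $E$.

\section{Conclusion}
\label{sect:concl}

For RLCM circuits with flux-controlled memristors, the convergence theorems of
\cite{DM} follow from one affine substitution, one difference of squares and one
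quadratic lower bound. Under Conditions 1) and 2) of Theorem~\ref{th:main}, the
argument gives convergence of all solutions for $\nu\le1$, and this is the
largest bound on $\nu$ that is sufficient for the whole class.

\begin{thebibliography}{99}

\bibitem{Chua} L.~O. Chua, Memristor---the missing circuit element,
\emph{IEEE Trans. Circuit Theory} 18 (1971), 507--519.

\bibitem{CF} F.~Corinto and M.~Forti, Memristor circuits: flux-charge analysis
method, \emph{IEEE Trans. Circuits Syst. I} 63 (2016), 1997--2009.

\bibitem{robust} M.~Di Marco, M.~Forti, L.~Pancioni, G.~Innocenti and A.~Tesi,
Robust convergence in a class of nonlinear circuits with memristors, 2025.

\bibitem{DM} M.~Di Marco, M.~Forti, L.~Pancioni, G.~Innocenti and A.~Tesi,
Mixed potential approach to convergence of nonlinear RLC circuits with
memristors, arXiv:2606.05851, 2026.

\bibitem{DMmixed} M.~Di Marco, M.~Forti, L.~Pancioni, G.~Innocenti and A.~Tesi,
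Mixed potential for nonlinear RLC circuits with memristors, arXiv:2606.04638,
2026.

\bibitem{BM1} R.~K. Brayton and J.~K. Moser, A theory of nonlinear networks.~I,
\emph{Quart. Appl. Math.} 22 (1964), 1--33.

\bibitem{CW} L.~O. Chua and N.~N. Wang, Complete stability of autonomous
nonlinear networks, Memorandum ERL-M596, University of California, Berkeley,
1976.

\bibitem{Belk} J.~A. Belk, W.~Inam, D.~J. Perreault and K.~Turitsyn, Stability
and control of ad hoc DC microgrids, arXiv:1603.05289, 2016.

\bibitem{LKK} H.~Lee, J.~Kwon and D.~Kwon, Continuous-time analysis for minimax
and bilevel problems, arXiv:2605.20898, 2026.

\bibitem{KKO} P.~Kokotovi\'c, H.~K. Khalil and J.~O'Reilly, \emph{Singular
Perturbation Methods in Control: Analysis and Design}, Academic Press, 1986.

\bibitem{LaSalle} J.~P. LaSalle, Some extensions of Liapunov's second method,
\emph{IRE Trans. Circuit Theory} 7 (1960), 520--527.

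\bibitem{Hale} J.~K. Hale, \emph{Ordinary Differential Equations},
Wiley-Interscience, 1969.

\bibitem{BM2} R.~K. Brayton and J.~K. Moser, A theory of nonlinear networks.~II,
\emph{Quart. Appl. Math.} 22 (1964), 81--104.

\bibitem{FH} R.~FitzHugh, Impulses and physiological states in theoretical
models of nerve membrane, \emph{Biophys. J.} 1 (1961), 445--466.

\end{thebibliography}

\end{document}
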